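\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\rm T}}
\newcommand{\off}{{\rm off}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1}\par\medskip\noindent}
\newcommand{\pf}{\par\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Level Statistics Transition in the Spectral Tail of
Bipartite Scale Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local statistics of large adjacency eigenvalues are studied for the
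static model of scale free networks with two species of nodes and
independent edges. The mean degree is any fixed positive number, and the
degree exponents satisfy $2<\lambda_A<\lambda_B<5/2$. In a network of size
$N$, eigenvalues of order $N^{\theta/2}$ with
$1/2<\theta<2/(2\lambda_A-1)$ are considered, and an average is taken over
the position in the spectrum. The statistics are proved to change at
$\theta_c=(4-\lambda_B)/(1+2\lambda_A-\lambda_B)$. For $\theta<\theta_c$
the unfolded eigenvalues converge to the bulk point process of the
Gaussian orthogonal ensemble. For $\theta>\theta_c$ every limiting
counting function is Poissonian up to an error of bounded mean. Both
phases occur when $2\lambda_A+\lambda_B<7$.
\end{abstract}

\newpage

\section{Introduction}

A scale free network contains hubs whose degrees far exceed the mean
degree. A hub of degree $\Delta$ resembles an isolated star and produces
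adjacency eigenvalues near $\pm\sqrt{\Delta}$ \cite{MP,CLV}. A degree
exponent $\lambda$ therefore leads to a spectral density with the tail
exponent $2\lambda-1$ \cite{DGMS,RAKK}. Nagao \cite{N} extended the static
model of Goh, Kahng and Kim \cite{GKK} to two species A and B. Using the
replica method at large mean degree, he obtained the exponent
$2\min(\lambda_A,\lambda_B)-1$.

Nagao also noted that the adjacency matrix has the block structure of the
chiral Gaussian ensemble. In its bulk, the real chiral ensemble has the
level statistics of the Gaussian orthogonal ensemble (GOE). The star
picture suggests instead that the levels in the tail are uncorrelated,
because the degrees of the hubs are nearly independent. The spectral
density cannot distinguish these two possibilities.

GOE statistics have been observed numerically in scale free networks
\cite{BJ}. In the bulk of the spectrum they have been proved for
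Erd\H{o}s--R\'enyi graphs of diverging mean degree \cite{HLY,HK,ER}, for
inhomogeneous graphs of polynomially large mean degree \cite{AC}, and for
random regular graphs, including those of fixed degree \cite{HHW,OAI}.
Results on eigenvalues created by large degrees point towards
localisation. Alt, Ducatez and Knowles \cite{ADK} proved Poisson
statistics at the edge of sparse Erd\H{o}s--R\'enyi graphs. Buc-d'Alch\'e
and Knowles \cite{BK} proved semilocalisation for inhomogeneous graphs
whose expected degrees are below $N^{1/2-\epsilon}$ and have an almost
bounded second moment. Both of these assumptions fail in the networks
treated below.

In this paper we prove that both kinds of statistics can occur within the
power law tail, and we locate the boundary between them. The mean degree
is fixed and may be arbitrarily small. We assume
$2<\lambda_A<\lambda_B<5/2$, average over the position in the spectrum,
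and treat eigenvalues whose order is a power of $N$ strictly between
$N^{1/4}$ and $N^{1/(2\lambda_A-1)}$. In this range the statistics are
those of the GOE below the power
\begin{equation}
\mu_c=N^{\theta_c/2},\qquad
\theta_c=\frac{4-\lambda_B}{1+2\lambda_A-\lambda_B},
\end{equation}
and the counting fluctuations are Poissonian above it. The boundary lies
inside the range exactly when $2\lambda_A+\lambda_B<7$.

The two species play different roles. Species A determines the spacing
$\delta$ between the expected degrees of the relevant hubs. Species B
determines the variance $K$ of the number of common neighbours of two such
hubs. The hubs thus form a matrix of Rosenzweig--Porter type \cite{RP},
and the transition is at $K=\delta^2$.

The proof of GOE statistics follows the three step strategy of random
matrix theory \cite{EY}. It uses the theorem of Landon, Sosoe and Yau on
Dyson's Brownian motion \cite{LSY}, a Lindeberg comparison as in
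\cite{TV}, and a Schur complement as in the mean field reduction of
\cite{BEYY}. We obtain the Gaussian component by exchanging edges within
pairs of type-B nodes, which is related to the use of switchings in
\cite{BHKY}. A counting argument replaces the eigenvector estimates of
\cite{BEYY}.

The model and the theorem are stated in \S 2. The GOE phase is treated in
\S 3 and the Poissonian phase in \S 4. Appendix A collects probabilistic
estimates, Appendix B reduces the network to a matrix on the hubs, and
Appendix C proves a local law for that matrix.

\section{Bipartite Networks and Their Hubs}

Consider $N$ nodes of type A and $M$ nodes of type B, with
$N/M\to c\in(0,\infty)$. Fix $p>0$ and
\begin{equation}\label{par}
2/3<\beta<\alpha<1 .
\end{equation}
The type-A node $j$ and the type-B node $k$ carry the weights
\begin{equation}
w_j=\frac{pN j^{-\alpha}}{\sum_{l=1}^N l^{-\alpha}},\qquad
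w_k=\frac{pN k^{-\beta}}{\sum_{l=1}^M l^{-\beta}} .
\end{equation}
The $N\times M$ connection matrix $C$ has independent entries in
$\{0,1\}$, with
\begin{equation}
\Prob(C_{jk}=1)=f_{jk}=1-{\rm e}^{-t},\qquad t=\frac{w_jw_k}{pN}.
\end{equation}
This is the model of \cite{N}. The other form $1-(1-t/pN)^{pN}$ given
there differs from $f_{jk}$ by at most $t^2{\rm e}^{-t}/pN$. The $\chi^2$
distances of the entries then sum to $O(1/N)$, so our results hold for
either form. The mean degrees tend to $p$ and $pc$. The degree exponents
are $\lambda_A=1+a$ and $\lambda_B=1+b$, where $a=1/\alpha$ and
$b=1/\beta$. As $c$ is arbitrary, the ordering in (\ref{par}) only names
the species.

The nonzero eigenvalues of the adjacency matrix are $\pm\nu_i$, where the
$\nu_i^2$ are the nonzero eigenvalues of
\begin{equation}
H=CC^\T .
\end{equation}
Write $a_A=a$ and $a_B=b$. For a species $\sigma$, let $\bar\sigma$ be the
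other species and $w^{\max}_\sigma$ the largest weight of type $\sigma$.
Put
\begin{equation}
J_\sigma(E)=\left(\frac{w_\sigma^{\max}}{E}\right)^{a_\sigma},\qquad
\delta_\sigma=\frac{E}{a_\sigma J_\sigma(E)} .
\end{equation}
Up to rounding, $J_\sigma(E)$ counts the type-$\sigma$ weights above $E$,
and $\delta_\sigma$ is their spacing near $E$.

Let $E$ be uniform on $[N^\theta,2N^\theta]$ and independent of the
network. The unfolded spectrum $\Pi_N$ is the point process with the
points $(\nu_i^2-E)/\delta_A$. Point processes carry the vague topology,
and ${\rm Sine}_1$ is the bulk limit of the GOE with unit intensity. We
set
\begin{equation}
\theta_c=\frac{3-b}{2+2a-b},\qquad \theta_1=\frac{2}{1+2a},
\end{equation}
so that $\max(1/2,\theta_c)<\theta_1$.

\begin{theorem}
Fix $p>0$, $c>0$ and exponents satisfying (\ref{par}).
\begin{itemize}
\item[(i)] If $1/2<\theta<\theta_c$, then $\Pi_N$ converges in
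distribution to ${\rm Sine}_1$.
\item[(ii)] If $\max(1/2,\theta_c)<\theta<\theta_1$, then $\Pi_N$ is
tight. Every limit point $\Pi$ can be coupled with a Poisson process
$\Pi_0$ of unit intensity so that
\[
\sup_{s>0}\ \E\,\bigl|\Pi(0,s]-\Pi_0(0,s]\bigr|<\infty .
\]
\end{itemize}
\end{theorem}

In case (ii), $(\Pi(0,s]-s)/\sqrt s$ tends to a standard Gaussian as
$s\to\infty$. Since the number variance of ${\rm Sine}_1$ is $O(\log s)$,
the threshold in (i) is sharp. For example, if $\lambda_A=2.1$ and
$\lambda_B=2.2$, case (i) covers the eigenvalues between the powers
$N^{0.25}$ and $N^{0.3}$.

We now fix the notation for the proof. Let $D=N^\theta$ with
$1/2<\theta<\theta_1$. Estimates at a fixed $E$ are uniform in
$D/2\le E\le3D$. The relevant scales are
\begin{equation}
\delta_\sigma\asymp\frac{D^{1+a_\sigma}}{N},\qquad
K_\sigma=N\left(\frac DN\right)^{a_{\bar\sigma}},\qquad
\Gamma_\sigma=\frac{K_\sigma}{\delta_\sigma}.
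\end{equation}
Writing $\ll$ for a gain by a positive power of $N$, we have
\begin{equation}\label{scales}
\begin{gathered}
N\ll D^2,\qquad 1\ll\delta_A\ll\sqrt D\ll K_A\ll K_B\ll D,\qquad
\delta_A\ll\delta_B,\\
1\ll\Gamma_B\ll\Gamma_A\ll\Gamma_B\delta_A,\qquad
\frac{K_AK_BN}{D^3}\ll\Gamma_B\delta_A,\qquad
\left(\frac{w_A^{\max}}{N}\right)^{a-1}\ll1 .
\end{gathered}
\end{equation}
The first line follows directly from $1<a<b<3/2$ and
$1/2<\theta<\theta_1$. For the second, the exponent of $\Gamma_B$ exceeds
$(a-1)(3-2a)/(1+2a)$, and
\[
\frac{\Gamma_A}{\Gamma_B}\asymp\left(\frac{D^2}{N}\right)^{b-a},\qquad
\delta_A\gtrsim\frac{D^2}{N},\qquad
\frac{K_AK_BN}{D^3\Gamma_B\delta_A}\asymp
\left(\frac N{D^2}\right)^{2-b}D^{1-a}.
\]
Moreover,
\begin{equation}\label{crit}
\delta_A^2\ll K_A\quad(\theta<\theta_c),\qquad
K_A\ll\delta_A^2\quad(\theta>\theta_c).
\end{equation}
We put $\ell=N^\epsilon$, with $\epsilon>0$ so small that every gain in
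(\ref{scales}) and (\ref{crit}) is at least $\ell^{100}$.

A node is a {\it hub} if its weight is at least $D/\ell$, and is
{\it ordinary} otherwise. The {\it resonant} hubs form the sets
\begin{equation}
S_\sigma=\{x\mbox{ of type }\sigma:\ |w_x-E|\le\ell K_\sigma\},\qquad
n_\sigma=|S_\sigma|\sim2\ell\Gamma_\sigma .
\end{equation}
We abbreviate $\delta_A,K_A,S_A,n_A$ to $\delta,K,S,n$.

An event is {\it overwhelmingly probable} if it fails with probability
$O(N^{-q})$ for every $q$. We write $X\prec Y$, or $X=O_\prec(Y)$, if
$|X|\le N^{\epsilon'}Y$ is overwhelmingly probable for every
$\epsilon'>0$. The operator, Hilbert--Schmidt and trace norms are
$\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Symmetric matrices are
compared as quadratic forms. The number of positive eigenvalues of $X$ is
$n_+(X)$, its off-diagonal part is $X^\off$, and $I_S$ is the coordinate
projection onto $S$.

Two facts are used in both phases. The first, proved in Appendix B, is the
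leading term of Nagao's law in integrated form.

\begin{proposition}\label{macro}
If $1/2<\theta<\theta_1$, then $n_+(H-E)/J_A(E)\to1$ in probability.
\end{proposition}

By monotonicity this holds simultaneously for all $E$ in our range. Fix a
bounded interval $I$. An eigenvalue $\lambda\asymp D$ is counted in
$\Pi_N(I)$ for a set of $E$ of length $(1+o(1))|I|/|J_A'(\lambda)|$. Hence
the average of $\Pi_N(I)$ over $E$ tends to $|I|$ in probability. Thus
$\Pi_N$ is tight, and by Fatou's lemma every limit point satisfies
\begin{equation}\label{intensity}
\E\,\Pi(I)\le|I| .
\end{equation}

The second fact concerns a symmetric matrix $X$ whose block outside a set
$S$ is invertible. Let $X_{/S}$ be the Schur complement on $S$. By the
additivity of inertia, $n_+(X-sI_S)-n_+(X_{/S}-s)$ does not depend on $s$.
For $s>0$ we have $X-s\le X-sI_S$ and $X+s\ge X+sI_S$. Therefore
\begin{equation}\label{dom}
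\#\{\mbox{eigenvalues of $X$ in $I$}\}\ge
\#\{\mbox{eigenvalues of $X_{/S}$ in $I$}\}
\end{equation}
for $I=(0,s]$ and for $I=(-s,0]$.

\section{GOE Statistics}

In this section $1/2<\theta<\theta_c$. We prove part (i) in five steps.

\step{1}
Put $m=\lceil\ell^4\delta^2\rceil$ and $k_i=\lceil K\rceil+2i$ for
$1\le i\le m$. The type-B nodes $k_i$ and $k_i+1$ have weights of order
$N/D$. They are ordinary, and their connection probabilities to $S$ stay
away from $0$ and $1$. For $j\in S$ we replace $f_{j,k_i+1}$ by
$f_{jk_i}$. Each change is $O(1/K)$, so the $\chi^2$ distances sum to
$O(mn/K^2)=O(\ell^5\delta/K)=o(1)$. We may therefore work with the
modified law.

Let $\chi_i$ and $\zeta_i$ be the sum and the difference of the columns
$k_i$ and $k_i+1$ of $C$. These columns contribute
$(\chi_i\chi_i^\T+\zeta_i\zeta_i^\T)/2$ to $H$. Given $\chi_i$, the
entries of $\zeta_i$ are independent, and the nonzero entries of
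$u_i=I_S\zeta_i$ are symmetric signs. Define
\begin{equation}
Y_i=\tfrac12(u_iu_i^\T)^\off,\qquad Z_i=-\sum_{l\le i}Y_l .
\end{equation}
The following estimates are proved in Appendices B and C.

\begin{proposition}\label{counts}
There is an event ${\cal G}$ of probability $1-o(1)$, determined by the
edges between ordinary nodes, on which the following bounds hold with
overwhelming probability for all $0\le i\le m$. For
$\ell\le\eta\le D/(\ell\delta)$,
\begin{equation}\label{upper}
\#\{\mbox{\rm eigenvalues of }H+Z_i\mbox{ \rm in }
[E-\eta\delta,E+\eta\delta]\}\lesssim\eta\log^2N .
\end{equation}
For $|s|,|s'|\le n/8$,
\begin{multline}\label{flow}
n_+(H+Z_i-E-s\delta I_S)-n_+(H+Z_i-E-s'\delta I_S)\\
=(1+o(1))(s'-s)+O(\ell\log^2N).
\end{multline}
\end{proposition}

The remaining estimates of this section are made on ${\cal G}$.

\step{2}
Let $Y_i'$ be the symmetric matrix with entries
$|(Y_i)_{jj'}|\gamma^{(i)}_{jj'}$, where the $\gamma^{(i)}_{jj'}$, $j<j'$,
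are new independent standard Gaussians. We interpolate by
\begin{equation}
X_i=\frac1\delta\Bigl(H+Z_i+\sum_{l\le i}Y_l'-E\Bigr),\qquad 0\le i\le m .
\end{equation}
The Gaussian terms are controlled by the next lemma.

\begin{lemma}\label{gauss}
Let $X$ be a fixed symmetric matrix and $\omega=(|X|+\eta)^{-1}$. Let $W$
be symmetric and supported on $S\times S$, with zero diagonal and
independent centred Gaussian entries of variance at most $v$. Suppose that
$v\Tr(I_S\omega)\le\eta/\sqrt\ell$. Then, with overwhelming probability,
\[
n_+(X-\eta)\le n_+(X+W)\le n_+(X+\eta),
\]
and $X+W$ has no more eigenvalues in $[-\eta,\eta]$ than $X$ has in
$[-3\eta,3\eta]$.
\end{lemma}

\pf The matrix $\omega^{1/2}W\omega^{1/2}$ is a Gaussian series. The
expectation of its square is at most
$2v\Tr(I_S\omega)\,\omega^{1/2}I_S\omega^{1/2}\le2/\sqrt\ell$. Its norm is
therefore $O_\prec(\ell^{-1/4})$ by (\ref{tropp}). Hence
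$\pm W\le(|X|+\eta)/2$, and the min-max principle gives both claims. \epf

Apply this to $X=(H+Z_i-E)/\delta$ with $v=\ell^4$ and $\eta\ge\ell^5$.
The eigenvalues of modulus above $n$ contribute at most $1$ to
$\Tr(I_S\omega)$. The others contribute $O_\prec(1)$ by (\ref{upper}).
Thus
\begin{equation}\label{hybrid}
\#\{\mbox{eigenvalues of $X_i$ in }[-\eta,\eta]\}\prec\eta,\qquad
\ell^5\le\eta\le D/(3\ell\delta).
\end{equation}

\step{3}
Fix a nonnegative $\varphi\in C_c^\infty(\mathbb R)$ and put
$\Phi(X)=\exp(-\Tr\varphi(X))$. We show that
\begin{equation}\label{compare}
\E\,\Phi(X_0)-\E\,\Phi(X_m)\to0 .
\end{equation}

\begin{lemma}\label{smooth}
For symmetric $X$, put $\omega=|X-\ii|^{-1}$ and
$\|B\|_\omega=\|\omega^{1/2}B\omega^{1/2}\|_2$. Suppose that at most
${\cal N}\ge1$ eigenvalues of $X$ lie in the support of $\varphi$. Then,
for symmetric $B,B_1,\dots,B_r$ with $\|B\|_\omega\le1/2$ and $r\le3$,
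\[
|\nabla^r\Phi(X+B)[B_1,\dots,B_r]|\lesssim
{\cal N}^{r/2}\prod_{l=1}^r\|B_l\|_\omega .
\]
\end{lemma}

\pf Let $G(z)=(X+B-z)^{-1}$. As $\omega^{1/2}(X-\ii)\omega^{1/2}$ is
unitary, we have $\|\omega^{-1/2}G(\ii)\omega^{-1/2}\|\le2$. The identity
\[
G(z)=G(\ii)+(z-\ii)G(\ii)^2+(z-\ii)^2G(\ii)G(z)G(\ii)
\]
gives $\|\omega^{-1/2}G(z)\omega^{-1/2}\|\lesssim1/|\im z|$ for bounded
$z$. Hence, for $r=2,3$,
\[
|\Tr(GB_1G\cdots B_rG)|\lesssim|\im z|^{-r-1}\prod_l\|B_l\|_\omega .
\]
By the Helffer--Sj\"ostrand formula, the second and third derivatives of
$\Tr\varphi$ at $X+B$ are $O(\prod_l\|B_l\|_\omega)$. The first derivative
at $X$ is $\Tr\varphi'(X)B_1=O({\cal N}^{1/2}\|B_1\|_\omega)$. The bound
on the second derivative extends this to $X+B$. The chain rule completes
the proof. \epf

To compare $X_{i-1}$ and $X_i$, take
$X=X_{i-1}-\zeta_i\zeta_i^\T/(2\delta)$ in Lemma \ref{smooth}. This matrix
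depends on the $i$th pair of columns only through $\chi_i$. It satisfies
(\ref{hybrid}) by interlacing. Thus ${\cal N}\prec\ell^5$, and every
coordinate projection $I'$ obeys
\begin{equation}\label{trace}
\Tr(I'\omega)\prec\ell^5+(\ell\delta/D)\Tr I' .
\end{equation}

Put $y=\zeta_i-u_i$. Its support is determined by $\chi_i$ and has size
$O_\prec(N/D)$. On this support, the conditional mean of $y_j$ is
$O((1+t)/K)$, where $t=w_jw_{k_i}/pN$. The squared norm of the conditional
mean of $y$ is therefore a sum of independent terms in $[0,1]$ with
expectation $O(N/(DK^2))=o(1)$, and is $O_\prec(1)$. By (\ref{ld1}) and
(\ref{trace}),
\begin{equation}\label{uy}
\Tr(I_S\omega)+u_i^\T\omega u_i\prec\ell^5,\qquad
y^\T\omega y\prec\ell^5+\frac{\ell\delta N}{D^2}\le\ell^{-90}\delta .
\end{equation}

Now $X_{i-1}=X'+L+Y_i/\delta$ and $X_i=X'+L+Y_i'/\delta$, where
\[
X'=X+\frac{yy^\T+\diag((u_i)_j^2)}{2\delta},\qquad
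L=\frac{u_iy^\T+yu_i^\T}{2\delta}.
\]
The conditional mean of $\|Y_i'\|_\omega^2$ is at most
$(\Tr I_S\omega)^2$. Hence (\ref{uy}) gives
\[
\|X'-X\|_\omega\prec\ell^{-90},\qquad
\|L\|_\omega^2\prec\ell^{-85}/\delta,\qquad
\|Y_i\|_\omega+\|Y_i'\|_\omega\prec\ell^5 .
\]
Let $Y$ be $Y_i/\delta$ or $Y_i'/\delta$. We integrate
$\nabla\Phi(X'+L+tY)[Y]$ over $0\le t\le1$ and expand the gradient at
$X'$. This yields
\begin{multline*}
\Phi(X'+L+Y)-\Phi(X'+L)\\
=\nabla\Phi(X')[Y]+\nabla^2\Phi(X')[Y,L]+\tfrac12\nabla^2\Phi(X')[Y,Y]
+{\cal R},
\end{multline*}
with
\[
|{\cal R}|\lesssim{\cal N}^{3/2}\|Y\|_\omega
(\|Y\|_\omega+\|L\|_\omega)^2\prec\ell^{-70}\delta^{-2}.
\]

Average over the signs of $u_i$ and the Gaussians in $Y_i'$. Neither $X'$
nor ${\cal G}$ depends on them. The first term has mean zero for both
choices of $Y$. So does the second, because it is odd in $u_i$. The third
terms have equal means, because $Y_i$ and $Y_i'$ have the same covariance.
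All terms have polynomially bounded second moments, so the exceptional
events of the $\prec$ estimates are negligible. Summing over $i$ gives the
error $O(m\ell^{-69}\delta^{-2})+\Prob({\cal G}^c)=o(1)$, which proves
(\ref{compare}).

\step{4}
We next extract an independent GOE matrix from $X_m$. For $j\in S$, the
probabilities $\Prob((u_i)_j\ne0)$ are of order one and differ by
$O(\ell K/D+m/K)$. By Bernstein's inequality, there is a deterministic
$h\asymp\ell^4$ such that, with overwhelming probability, all off-diagonal
conditional variances in $\sum_iY_i'/\delta$ lie in $[h,h+1]$. We can thus
write
\[
\frac1\delta\sum_iY_i'=\sqrt h\,W^\off+W_1 .
\]
Here $W^\off$ has standard Gaussian entries and is independent of the
network and of $W_1$. Given the network, $W_1$ has independent Gaussian
entries of variance at most $1$.

The diagonal of $W$ comes from type-B nodes of small weight. Condition on
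the rows of $C$ outside $S$. With overwhelming probability, a positive
fraction of the columns $k>M/2$ vanish outside $S$. Select
$\lceil c_1mN/D\rceil$ of them, with $c_1$ a large constant. Their
contribution $B$ to $H$ is supported on $S\times S$.

The expected number of nonzero entries in a selected column is of order
$nD/N\lesssim\ell^{-99}$. Applying (\ref{tropp}) to the sum over these
columns, after truncating their numbers of entries, gives
\[
\|(B-\E B)^\off\|\prec1+(mnD/N)^{1/2}\le\delta/\ell .
\]
The $B_{jj}$ are independent sums of Bernoulli variables. Their variances
$v_j$ are of order $m$, and exceed $2h\delta^2$ if $c_1$ is large.

By Skorokhod's embedding, $B_{jj}-\E B_{jj}={\sf b}_j(\tau_j)$ for
independent Brownian motions ${\sf b}_j$. The time $\tau_j$ has mean
$v_j$. It is a sum of independent terms whose moments of every fixed order
are $O(D/N)$. Rosenthal's inequality gives $\tau_j-v_j\prec\sqrt m$, and
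hence
\[
{\sf b}_j(\tau_j)-{\sf b}_j(v_j)\prec m^{1/4}\le\delta/\ell .
\]
Define $W_{jj}={\sf b}_j(2h\delta^2)/(\delta\sqrt h)$. Then $W$ is a GOE
matrix on $S$ with unit off-diagonal variance.

Let $\tilde X$ be obtained from $(H+Z_m-E)/\delta+W_1$ by replacing $B$
with $\E B+\diag({\sf b}_j(v_j)-{\sf b}_j(2h\delta^2))$. It is independent
of $W$, and
\begin{equation}\label{decomp}
X_m=\tilde X+\sqrt h\,W+{\cal E}_1,\qquad
\tilde X=\frac{H+Z_m-E}{\delta}+W_1+{\cal E}_2 .
\end{equation}
Both errors are supported on $S\times S$, with
$\|{\cal E}_1\|\prec1/\ell$ and $\|{\cal E}_2\|\prec\ell^2$.

\step{5}
As $E$ varies, $S$ takes at most $N^2$ values. With probability $1-o(1)$,
therefore, $E$ is at distance at least $N^{-4}$ from the spectrum of the
block of $H$ outside $S$. Then ${\cal V}=\tilde X_{/S}$ exists and has
polynomially bounded norm.

Equation (\ref{flow}) counts the eigenvalues of
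$\{(H+Z_m-E)/\delta\}_{/S}$. We add $W_1$ by applying Lemma \ref{gauss}
with $v=1$ and $\eta=\ell^2$ to the integer translates of this matrix, and
we add ${\cal E}_2$ by Weyl's inequality. It follows that ${\cal V}$ has
$(1+o(1))|I|$ eigenvalues in every interval $I\subset[-n/10,n/10]$ of
length at least $\ell^{5/2}$. Consequently the Stieltjes transform
${\sf m}(z)=n^{-1}\Tr({\cal V}/n-z)^{-1}$ satisfies, for
$|x|\le1/\ell$,
\begin{equation}\label{regular}
\im{\sf m}(x+\ii y)\asymp1\quad\Bigl(\frac{\ell^3}n\le y\le10\Bigr),
\qquad
\im{\sf m}(x+\ii y)=\pi+o(1)\quad
\Bigl(\frac{\ell^3}n\le y\le\frac1\ell\Bigr).
\end{equation}

We use the following result \cite[Theorem 2.2]{LSY}. It is stated there
for diagonal matrices, which suffices by orthogonal invariance.

\begin{quote}
Let $V_n$ be deterministic, real symmetric and $n\times n$, with
$\|V_n\|\le n^{O(1)}$ and Stieltjes transform ${\sf m}$. Suppose that
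$\im{\sf m}(x+\ii y)\asymp1$ for $|x|\le G$ and $g\le y\le10$. Suppose
also that, for some $\kappa>0$, $g\ge n^{\kappa-1}$, $G\le n^{-\kappa}$
and $n^\kappa g\le t\le n^{-\kappa}G^2$. Let $\rho_t$ be the density whose
Stieltjes transform solves ${\sf m}_t(z)={\sf m}(z+t{\sf m}_t(z))$. Then
the correlation functions of the eigenvalues of $V_n+\sqrt{t/n}\,W$,
multiplied by $n\rho_t(0)$, converge vaguely to those of ${\rm Sine}_1$.
\end{quote}

We apply it conditionally on $\tilde X$, with $V_n={\cal V}/n$,
$g=\ell^3/n$, $G=1/\ell$ and $t=h/n$. To find $\rho_t(0)$, put
$z'=\ii y+t{\sf m}_t(\ii y)$ with $y>0$ small. Then
$t\im{\sf m}(z')<\im z'$. By the Cauchy--Schwarz inequality this implies
$|{\sf m}(z')|\le t^{-1/2}$, so $|z'|\le2\sqrt t<G$. The function
$y'\mapsto\im{\sf m}(x+\ii y')/y'$ decreases, and it exceeds $1/t$ at
$y'=g$. Hence $\im z'>g$, and (\ref{regular}) gives $\rho_t(0)=1+o(1)$.

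The process ${\rm Sine}_1$ is determined by its correlation functions.
Thus the eigenvalue process of
$(X_m)_{/S}={\cal V}+\sqrt h\,W+{\cal E}_1$ converges to ${\rm Sine}_1$.

Finally, take a subsequence along which $\Pi_N\to\Pi$. By (\ref{compare}),
the eigenvalue process of $X_m$ has the same limit. Passing to a joint
limit with that of $(X_m)_{/S}$, we couple $\Pi$ with a copy $\Pi'$ of
${\rm Sine}_1$. Neither process has fixed atoms, so (\ref{dom}) gives
\[
\Pi(0,s]\ge\Pi'(0,s],\qquad\Pi(-s,0]\ge\Pi'(-s,0]
\]
almost surely for each $s>0$. The right sides have mean $s$, and the left
sides have mean at most $s$ by (\ref{intensity}). Hence $\Pi=\Pi'$, which
proves part (i).

\section{Poissonian Fluctuations}

We now take $\max(1/2,\theta_c)<\theta<\theta_1$, so that
$K\ll\delta^2$. The original law of $C$ is used, together with the
notation of Appendix A.

\step{1}
Divide $[D,2D]$ into $\lceil\ell\rceil$ equal intervals and condition on
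the interval $I_0$ containing $E$. Let ${\cal S}$ consist of the type-A
nodes whose weights are within $D/\ell$ of $I_0$. Let $C_1$ be formed by
the rows of $C$ in ${\cal S}$ and $C_2$ by the other rows. With
$V=C_2^\T C_2$,
\begin{equation}
(H-E)_{/{\cal S}}=C_1(1+T)C_1^\T-E,\qquad T=V(E-V)^{-1}.
\end{equation}
We discard the negligible set of $E$ within $N^{-2}$ of the spectrum of
$V$. By the remark after (\ref{lowrank}), $C_1=\Xi_1+F_1+O(N^{-20})$,
where $\Xi_1$ has the centred rows $\xi_j^\T$ and $F_1$ has rank at most a
constant $r$. Hence
\begin{equation}\label{finite}
(H-E)_{/{\cal S}}=\Xi_1(1+T)\Xi_1^\T-E+(\mbox{rank}\le2r)+o(1).
\end{equation}

Write $T=T_1+T_2$, where $T_2$ is the part belonging to the eigenvalues of
$V$ in $[D/2,3D]$. Then $\|T_1\|\le3$ and
$|T_1|_{yy}\le2V_{yy}/D\prec w_y/D$. By (\ref{sums}), Lemma \ref{diagonal}
applies to $T_1$. Together with (\ref{g4}) for two rows, it gives
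\begin{equation}\label{nearly}
\Xi_1(1+T_1)\Xi_1^\T-E=\delta\diag(v_j)+{\cal E},\qquad
{\cal E}_{jj'}\prec\sqrt K .
\end{equation}

Given $C_2$ and $E$, the $v_j$ are independent. Their standard deviations
are of order $\sqrt D/\delta\to\infty$. For a fixed interval $I$, we thus
have $\max_j\Prob(v_j\in I)\to0$, and (\ref{mean}) gives
$\sum_j\Prob(v_j\in I)\to|I|$. The points $v_j$ therefore converge to a
Poisson process of unit intensity.

\step{2}
To control $T_2$, we show that
\begin{equation}\label{mass}
\Tr\bigl(\Sigma_A{\bf 1}_{[D/2,3D]}(V)\bigr)\prec\ell^2\Gamma_A .
\end{equation}
Delete ${\cal S}$ from the network. Let $\psi$ run over orthonormal
adjacency eigenvectors whose eigenvalues $\mu>0$ satisfy
$\mu^2\in[D/2,3D]$. Let $\psi_0$ and $\psi_1$ be their restrictions to the
ordinary nodes and to the hubs. The left side of (\ref{mass}) equals
$2\sum_\psi\|\Sigma_A^{1/2}\psi_0\|^2$.

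Let $\Psi$ have the rows $\xi_x^\T$ of the remaining hubs. We solve the
eigenvalue equation on the ordinary nodes using (\ref{lowrank}) and
(\ref{ordinary}). For a sufficiently large constant $r_0$,
\[
\psi_0=\sum_{l=0}^{r_0}\mu^{-l-1}{\cal X}_0^l\Psi^\T\psi_1+\psi'
+O(N^{-3}).
\]
Here $\psi'$ lies in a space ${\cal Z}$ of dimension $O(\log^2N)$ which
does not depend on $\psi$. This space is generated from the range of the
low rank part by the powers ${\cal X}_0^l$, $l\le r_0$.

Split $\Sigma_A^{1/2}\psi_0$ into its components in
$\Sigma_A^{1/2}{\cal Z}$ and orthogonal to it. Bessel's inequality, applied
to each component, gives
\[
\sum_\psi\|\Sigma_A^{1/2}\psi_0\|^2\lesssim\log^2N+
\sum_{l=0}^{r_0}D^{-l-1}\|\Psi{\cal X}_0^l\Sigma_A^{1/2}\|_2^2 .
\]
Apply (\ref{g1}) with $Q=({\cal X}_0/\sqrt D)^l$ and $\rho_x=t_x$. Then
$\rho_\tau^{\rm sum}\lesssim\ell^2D/\delta_\tau$, and $q\prec K_\tau$ by
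H\"older's inequality. The right side is thus
$O_\prec(\ell^2(\Gamma_A+\Gamma_B))$, which proves (\ref{mass}).

For an eigenvalue $\lambda$ of $V$, the average of $|\lambda-E|^{-1}$ over
the retained $E\in I_0$ is $O(\ell\log N/D)$. By (\ref{mass}) and Markov's
inequality, with probability $1-o(1)$,
\begin{equation}\label{t2}
\Tr(\Sigma_A|T_2|)\le\ell^4\Gamma_A\le\delta/\ell .
\end{equation}

\step{3}
Condition on $C_2$ and $E$, and put $\omega_j=(1+|v_j|)^{-1}$. Call $j$
central if $|\bar v_j|\le\sqrt D\log N/\delta$. For every other $j$,
Bernstein's inequality gives $\omega_j\le2/|\bar v_j|$ with overwhelming
probability. These bounds sum to $O(\log N)$.

For the $O(\sqrt D\log N/\delta)$ central indices we use the columns
$k>M/2$ on which $C_2$ vanishes. They form a positive fraction of all
columns, and $|T_2|$ vanishes on them. Thus $\xi_j^\T|T_2|\xi_j$ does not
depend on the corresponding entries of $\xi_j$. The sum of these entries
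has variance of order $D$, so it takes each value with probability
$O(D^{-1/2})$. Averaging $\omega_j$ over these entries gives
$O(\delta\log N/\sqrt D)$. With (\ref{t2}) we obtain
\[
\E\sum_j\omega_j\lesssim\log^2N,\qquad
\E\sum_j\omega_j\,\xi_j^\T|T_2|\xi_j\lesssim\frac{\delta\log^2N}{\ell}.
\]
For $\omega=\diag(\omega_j)$ it follows that, in probability,
\[
\|\omega^{1/2}({\cal E}+\Xi_1T_2\Xi_1^\T)\omega^{1/2}\|
\le\max_{j,j'}|{\cal E}_{jj'}|\sum_j\omega_j
+\sum_j\omega_j\,\xi_j^\T|T_2|\xi_j=o(\delta).
\]
By the min-max principle, the ordered eigenvalues of
$\{\Xi_1(1+T)\Xi_1^\T-E\}/\delta$ equal the ordered $v_j$ up to errors
$o(1+|v_j|)$.

Take a joint limit $(\Pi,\Pi_0)$ of $\Pi_N$ and the points $v_j$. By
(\ref{dom}) and (\ref{finite}),
\[
\Pi(0,s]\ge\Pi_0(0,s]-4r
\]
almost surely for each $s>0$. Since $\E\,\Pi(0,s]\le s$ by
(\ref{intensity}), we conclude that $\E|\Pi(0,s]-\Pi_0(0,s]|\le8r$. This
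proves part (ii).

The finite rank term in (\ref{finite}) may affect small spacings, and we
do not claim that $\Pi$ is exactly Poisson. The critical value
$\theta=\theta_c$, the range $\theta\le1/2$ and the case $\alpha=\beta$
are not treated here.

\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Here we collect the estimates on the entries of the network. They also
hold for the modified law of \S 3. That law only replaces $w_{k_i+1}$ by
$w_{k_i}$ in the rows of $S$, which changes an expected degree by $O(1)$.

Let $\Xi$ be $C-\E C$ with the entries between two hubs set to zero, and
let
\[
{\cal X}=\begin{pmatrix}0&\Xi\\ \Xi^\T&0\end{pmatrix}.
\]
Its restriction to the ordinary nodes is ${\cal X}_0$. The column of a hub
$x$ is $\xi_x$, regarded as a vector on the ordinary nodes. The matrix
${\cal X}_0$ and the vectors $\xi_x$ are independent. For $y$ of the other
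species, $\xi_{xy}$ has variance $s_y(w_x)$, where
\[
s_y(w)={\rm e}^{-t}(1-{\rm e}^{-t}),\qquad t=ww_y/pN .
\]

Let $\Sigma_\sigma$ be diagonal, with entries $\min(1,Dw_y/N)$ on the
ordinary nodes of type $\bar\sigma$ and zero elsewhere. Put
$t_x=\max(1,w_x/D)$. For a hub $x$ of type $\sigma$,
\begin{equation}\label{sums}
\Cov\xi_x\le O(t_x)\Sigma_\sigma,\qquad
\Tr\Sigma_\sigma^2\asymp K_\sigma,\qquad
\sum_y(\Sigma_\sigma)_{yy}w_y\lesssim\frac{K_\sigma N}{D}.
\end{equation}
If $w$ is in the range of the hub weights, then
\begin{equation}\label{sums2}
\Bigl|\sum_ys_y(w)-w\Bigr|+\Bigl|\sum_yws_y'(w)-w\Bigr|
\lesssim K_\sigma(w):=N(w/N)^{a_{\bar\sigma}},
\end{equation}
where $y$ runs over the ordinary nodes of type $\bar\sigma$. Indeed, the
$y$th node of that type has $t\asymp(K_\sigma(w)/y)^{1/a_{\bar\sigma}}$.
Summing over all nodes of the type gives $\sum t=w$ and
$\sum\min(t,t^2)\asymp K_\sigma(w)$, because $1<a_{\bar\sigma}<2$. For
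$w\asymp D$ we also have $|ws_y'(w)|\lesssim(\Sigma_\sigma)_{yy}$ and
$\sum_ys_y(w)^2\asymp K_\sigma$.

The mean of $C$ is close to a matrix of low rank. With overwhelming
probability,
\begin{equation}\label{lowrank}
\|C-\Xi-F\|\le N^{-20},\qquad{\rm rank}\,F\lesssim\log^2N,
\end{equation}
for a deterministic $F$. To see this, note first that two hubs of
different species are connected with overwhelming probability. Next, for
each $q\ge0$ the function ${\rm e}^{-qw}$ is bounded by $1$ on the complex
disc $|w-w_0|\le w_0$. Its Taylor polynomial of degree $l$ therefore has
error $O(3^{-l})$ for $|w-w_0|\le w_0/3$. We apply this with
$l\asymp\log N$ to each dyadic range of row weights, treating any modified
rows separately. For rows whose weights lie in an interval of relative
length $O(1/\ell)$, the error is $O(\ell^{-l})$ for fixed $l$, so a
bounded rank suffices.

We use the matrix Bernstein, Chernoff and Gaussian series inequalities
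\cite{Tr} in the following form. For independent matrices $A_i$ of
polynomial size,
\begin{equation}\label{tropp}
\Bigl\|\sum A_i\Bigr\|\prec
\begin{cases}
\|\sum\E A_iA_i^*\|^{1/2}+\|\sum\E A_i^*A_i\|^{1/2}+L,
 &\E A_i=0,\ \|A_i\|\le L,\\
\|\sum\E A_i\|+L,&0\le A_i\le L .
\end{cases}
\end{equation}
For a Gaussian series the first bound holds without $L$. In particular,
\begin{equation}\label{ordinary}
\|{\cal X}_0\|\prec\sqrt{D/\ell}.
\end{equation}

Let $\xi$ have independent centred entries of size $O(1)$, and let
$\Cov\xi\le\Sigma$ with $\Sigma$ diagonal. For a fixed matrix $B$, which is
symmetric in the second formula,
\begin{align}
\|B\xi\|&\prec\|B\Sigma^{1/2}\|_2+\max_y\|Be_y\|,\label{ld1}\\
\xi^\T B\xi-\E\,\xi^\T B\xi&\prec\|\Sigma^{1/2}B\Sigma^{1/2}\|_2
+\Bigl(\sum_y\Sigma_{yy}|B_{yy}|^2\Bigr)^{1/2}\notag\\
&\qquad+\max_y\|\Sigma^{1/2}Be_y\|+\max_{y,y'}|B_{yy'}| .\label{ld2}
\end{align}
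The first bound is (\ref{tropp}), which also handles the diagonal terms in
the second. For the other terms, bisect the index set repeatedly. This
writes $B^\off$ as a sum of $O(\log N)$ block diagonal matrices, in which
each block couples the two halves of an interval. At each level we get a
bilinear form in two independent vectors. Two applications of (\ref{ld1})
then give (\ref{ld2}).

We call a symmetric matrix $Q$ on the ordinary nodes {\it tame} if, with
$\Sigma=\Sigma_A+\Sigma_B$,
\[
\|\Sigma^{1/2}Q\Sigma^{1/2}\|+\max_y\|\Sigma^{1/2}Qe_y\|
+\max_{y,y'}|Q_{yy'}|\prec1 .
\]
Every symmetric $Q$ of bounded norm is tame.

\begin{lemma}\label{gram}
Let $Q$ be tame and independent of the vectors $\xi_x$ for $x$ in a set of
hubs, and let $\rho_x>0$ be deterministic. Let $\Psi_\sigma$ have the rows
$(\rho_x/t_x)^{1/2}\xi_x^\T$ for the type-$\sigma$ members of the set. Let
$\rho_\sigma^{\max}$ and $\rho_\sigma^{\rm sum}$ be the maximum and the
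sum of their $\rho_x$. With
$q=1+\|\Sigma_\sigma^{1/2}Q\Sigma_\tau^{1/2}\|_2^2$, we have
\begin{gather}
\|\Psi_\tau Qe_y\|^2\prec\rho_\tau^{\rm sum},\qquad
\|\Psi_\tau Q\Sigma_\sigma^{1/2}\|_2^2\prec q\rho_\tau^{\rm sum},
\label{g1}\\
\|\Psi_\tau Q\Sigma_\sigma^{1/2}\|^2\prec
q\rho_\tau^{\max}+\rho_\tau^{\rm sum},\label{g3}\\
\|(\Psi_\sigma Q\Psi_\tau^\T)^\off\|^2\prec
q(\rho_\sigma^{\max}\rho_\tau^{\rm sum}
+\rho_\tau^{\max}\rho_\sigma^{\rm sum})
+\rho_\sigma^{\rm sum}\rho_\tau^{\rm sum}.\label{g4}
\end{gather}
For $\sigma\ne\tau$, no entry is removed in (\ref{g4}).
\end{lemma}

\pf Apply (\ref{ld1}) to each row to obtain (\ref{g1}). Next, truncate the
vectors $B\xi_x$ by means of (\ref{ld1}). The second bound in
(\ref{tropp}) then gives, for fixed $B$,
\begin{equation}\label{ld3}
\|B\Psi_\sigma^\T\|^2\prec\rho_\sigma^{\max}
\Bigl(\|B\Sigma_\sigma^{1/2}\|_2^2+\max_y\|Be_y\|^2\Bigr)
+\rho_\sigma^{\rm sum}\|B\Sigma_\sigma^{1/2}\|^2 .
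\end{equation}
This implies (\ref{g3}). For two disjoint sets of rows, (\ref{g4}) follows
from (\ref{ld3}) with $B=\Psi_\tau Q$, using (\ref{g1}) and (\ref{g3}).
The bisection described above reduces the general case to this one. \epf

\begin{lemma}\label{diagonal}
Let ${\cal S}\supset S_\sigma$ be a set of consecutive type-$\sigma$ nodes
with weights $(1+o(1))E$. Let $T$ be tame and independent of their vectors
$\xi_x$, with
\[
\|\Sigma_\sigma^{1/2}T\Sigma_\sigma^{1/2}\|_2^2
+\sum_y(\Sigma_\sigma)_{yy}|T_{yy}|\prec K_\sigma .
\]
Then, for $x\in{\cal S}$,
\begin{equation}
\xi_x^\T(1+T)\xi_x-E=\delta_\sigma v_x+O_\prec(K_\sigma^{1/2}),\qquad
v_x=\bar v_x+\frac1{\delta_\sigma}\sum_y\xi_{xy}.
\end{equation}
The $\bar v_x$ are determined by $T$. With overwhelming probability they
have consecutive spacings $1+o(1)$ and extend beyond $\pm n_\sigma/3$.
Given such a $T$, uniformly over intervals $I$ of length at most $\ell$,
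\begin{equation}\label{mean}
\sum_x\Prob(v_x\in I)=\E\,\#\{x:\ \bar v_x+\varsigma\gamma\in I\}+o(1),
\end{equation}
where $\gamma$ is a standard Gaussian and
$\varsigma=\varsigma(I)\asymp\sqrt D/\delta_\sigma$.
\end{lemma}

\pf We have $\xi_{xy}^2-\E\xi_{xy}^2=(1-2f_{xy})\xi_{xy}$. Both
$\sum_yf_{xy}\xi_{xy}$ and the fluctuation of $\xi_x^\T T\xi_x$ are
$O_\prec(K_\sigma^{1/2})$, by (\ref{ld1}) and (\ref{ld2}). This proves the
first formula, with
\[
\delta_\sigma\bar v_x=w_x-E+d(w_x),\qquad
d(w)=\sum_ys_y(w)(1+T_{yy})-w .
\]
By (\ref{sums2}), $d\prec K_\sigma$ and $d'\prec K_\sigma/D$. The claims
about $\bar v_x$ follow.

Only those $x$ for which $\bar v_x$ is within
$\sqrt D\log N/\delta_\sigma$ of $I$ matter in (\ref{mean}). There are
$O_\prec(l)$ of them, where $l=\sqrt D/\delta_\sigma+\ell$. Their
variances agree up to a relative error $O_\prec(l\delta_\sigma/D)$. By the
Berry--Esseen theorem, using one Gaussian law for all of them costs
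$O_\prec(l^2\delta_\sigma/D)$ in total. This is
$O_\prec(1/\delta_\sigma+\ell^2\delta_\sigma/D)=o(1)$. \epf

\section*{Appendix B}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

We eliminate first the ordinary nodes and then the nonresonant hubs. Put
\[
K_{AA}=K_A,\qquad K_{BB}=K_B,\qquad
K_{AB}=K_{BA}=\ell^{-50}\Gamma_B\delta_A .
\]
By (\ref{scales}), for $\sigma\ne\tau$,
\begin{equation}\label{cross}
\ell^{50}\Gamma_A\le K_{AB}\le\ell^{-50}\Gamma_\sigma\delta_\tau,\qquad
K_{AB}\le K_A .
\end{equation}

\step{1}
Define $R(E)=(1-{\cal X}_0/\sqrt E)^{-1}$ and write $R=R(E)$. By
(\ref{ordinary}), $\|R-1\|\prec\ell^{-1/2}$. The identity
$R-1={\cal X}_0/\sqrt E+{\cal X}_0R{\cal X}_0/E$ gives
$R_{yy}-1\prec w_y/D$. With (\ref{sums}) and H\"older's inequality, this
proves the first two of the bounds
\begin{equation}\label{good}
\begin{gathered}
\sum_y(\Sigma_\sigma)_{yy}|R_{yy}-1|\prec K_\sigma,\qquad
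\|\Sigma_\sigma^{1/2}(R-1)\Sigma_\sigma^{1/2}\|_2^2\prec K_\sigma/\ell,\\
\|\Sigma_A^{1/2}R\Sigma_B^{1/2}\|_2^2\prec K_{AB}.
\end{gathered}
\end{equation}

The third bound will hold on an event ${\cal G}$. For $x\ne y$ and fixed
$l\ge1$, we claim that
\[
\E({\cal X}_0^l)_{xy}^2\lesssim\frac{w_xw_y}{N}
\left(\frac D\ell\right)^{l-1}.
\]
A pair of walks from $x$ to $y$ contributes only if every edge is used at
least twice. Their union is then connected and has at most $l$ edges. Its
contribution is at most the product of $w_uw_v/pN$ over the edges $uv$ of
a spanning tree. Summing successively over leaves other than $x,y$ costs
$O(D/\ell)$ each. Every inner vertex of the remaining path costs
$\sum_uw_u^2/pN=O(D/\ell)$. This proves the claim.

By (\ref{sums}), it follows that
\[
\E\|\Sigma_A^{1/2}({\cal X}_0/\sqrt D)^l\Sigma_B^{1/2}\|_2^2
\lesssim K_AK_BN/D^3 .
\]
Let ${\cal G}$ be the event that these squared norms are at most
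$\ell K_AK_BN/D^3$ for $1\le l\le20/\epsilon$. Its probability is
$1-o(1)$. The term $l=0$ of the Neumann series vanishes, and the terms
$l>20/\epsilon$ are negligible by (\ref{ordinary}). Hence the third bound
in (\ref{good}) holds on ${\cal G}$. From now on we work on this event.

\step{2}
Let ${\cal H}(E)$ be the matrix with entries $\xi_x^\T R(E)\xi_{x'}$,
indexed by all hubs of both species. Write ${\cal H}={\cal H}(E)$. Let $Z$
be any symmetric matrix supported on $S_A\times S_A$. In
${\cal X}+Z/\sqrt E-\sqrt E$ we may eliminate either the type-B nodes or
the ordinary nodes. Both eliminated blocks are negative definite, so
\begin{equation}\label{inertia}
n_+(\Xi\Xi^\T+Z-E)=n_+({\cal H}(E)+Z-E).
\end{equation}

For a hub $x$ of type $\sigma$, put $\Omega_x=\ell K_\sigma+|w_x-E|$. With
$\Omega=\diag(\Omega_x)$, we claim that
\begin{equation}\label{sandwich}
\|\Omega^{-1/2}({\cal H}-\diag(w_x))\Omega^{-1/2}\|\prec1/\ell .
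\end{equation}
By (\ref{sums2}), (\ref{ld2}), (\ref{good}) and (\ref{scales}),
\[
{\cal H}_{xx}-w_x\prec K_\sigma(w_x)+t_xK_\sigma+\sqrt{w_x}
\lesssim\Omega_x/\ell .
\]
For the off-diagonal part, use Lemma \ref{gram} with $Q=R$ and
$\rho_x=t_x/\Omega_x$. Here
\begin{equation}\label{rho}
\rho_\sigma^{\max}\lesssim\frac1{\ell K_\sigma},\qquad
\rho_\sigma^{\rm sum}\lesssim\frac{\ell^2}{\delta_\sigma},\qquad
q\prec K_{\sigma\tau}.
\end{equation}
The bound on the sum follows by separating the weights below $E/2$, those
in $[E/2,2E]$ and those above $2E$. Thus (\ref{g4}) bounds the squared
norm by $O_\prec(\ell/\delta_A)$, which proves (\ref{sandwich}).

Let ${\sf t}=\diag(t_x)$. We have $R\ge1/2$, and
${\cal H}\le O(D){\sf t}$ by (\ref{sandwich}). Since
$\|R(E')-R\|\lesssim|E'-E|/D$, it follows that
$\pm({\cal H}(E')-{\cal H})\le O(|E'-E|){\sf t}$. Now apply
(\ref{lowrank}), and use (\ref{inertia}) at the energies $E+s\pm1$. For
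$|s|\le D/\ell$ we find
\begin{multline}\label{bracket}
n_+({\cal H}+Z-E-s'{\sf t})-O(\log^2N)\le n_+(H+Z-E-s)\\
\le n_+({\cal H}+Z-E+s'{\sf t})+O(\log^2N),
\end{multline}
where $s'\asymp|s|+1$. If $\|Z\|\le K_A$, then (\ref{sandwich}) and the
min-max principle give
\begin{equation}\label{coarse}
n_+(H+Z-E-s)=J_A(E)+J_B(E)+O(n_A+|s|/\delta_A).
\end{equation}
Both $J_B$ and $n_A$ are $o(J_A)$. Taking $Z=0$ and $s=0$ proves
Proposition \ref{macro}.

\step{3}
A hub outside $S_A\cup S_B$ satisfies $|w_x-E|\ge\Omega_x/2$. By
(\ref{sandwich}), the block of $E-{\cal H}$ on these hubs has the inverse
$\Omega^{-1/2}U\Omega^{-1/2}$, with $\|U\|\le3$. Let $\Psi$ have their
rows $\Omega_x^{-1/2}\xi_x^\T$. The Schur complement of ${\cal H}-E$ on
$S_A\cup S_B$ is
\begin{equation}
{\cal M}=(\xi_x^\T\tilde R\xi_{x'})_{x,x'}-E,\qquad
\tilde R=R+R\Psi^\T U\Psi R .
\end{equation}
The matrix $\tilde R$ is independent of the vectors $\xi_x$ of the
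resonant hubs. Lemma \ref{gram}, (\ref{cross}) and (\ref{rho}) give
\[
\|\Psi Re_y\|^2\prec1,\qquad
\|\Psi R\Sigma_\sigma^{1/2}\|^2\prec1/\ell,\qquad
\|\Psi R\Sigma_\sigma^{1/2}\|_2^2\prec\ell^2\Gamma_\sigma .
\]
Hence $\tilde R$ is tame, and
\[
\sum_y(\Sigma_\sigma)_{yy}|(\tilde R-R)_{yy}|\prec\ell^2\Gamma_\sigma,
\qquad
\|\Sigma_\sigma^{1/2}(\tilde R-R)\Sigma_\tau^{1/2}\|_2^2\prec
\ell\min(\Gamma_\sigma,\Gamma_\tau).
\]
Thus $\tilde R$ also satisfies (\ref{good}).

Suppose that $\pm s'{\sf t}$ is added to ${\cal H}$, with
$s'=o(\ell K_A)$. The eliminated block keeps its number $n_0$ of positive
eigenvalues, and $U$ changes by $O(s'/(\ell K_A))$. Let $\Delta$ be
diagonal, with entries $\delta_\sigma$ on $S_\sigma$. By (\ref{sandwich})
and $K_B/K_A\le\delta_B/\delta_A$, the change of ${\cal M}$ lies between
$\pm O(s')\Delta/\delta_A$. Put
\[
\hat{\cal M}_Z=\Delta^{-1/2}({\cal M}+Z)\Delta^{-1/2}.
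\]
For $|s|\le n_A/\log N$ and every $Z$ as in Step 2, (\ref{bracket})
becomes
\begin{multline}\label{reduce}
n_+(\hat{\cal M}_Z-s')-O(\log^2N)\le n_+(H+Z-E-s\delta_A)-n_0\\
\le n_+(\hat{\cal M}_Z+s')+O(\log^2N),
\end{multline}
where again $s'\asymp|s|+1$.

\section*{Appendix C}
\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

We prove Proposition \ref{counts}. Fix $0\le i\le m$ and write
$\hat{\cal M}=\hat{\cal M}_{Z_i}$. Let $\Theta$ be the orthogonal
projection onto the span of the vectors $e_{k_l}-e_{k_l+1}$, $l\le i$. The
off-diagonal entries of ${\cal M}+Z_i$ are $\xi_x^\T Q\xi_{x'}$, where
$Q=\tilde R-\Theta$. The projection $\Theta$ acts on type-B nodes and has
rank at most $m\le K_A/\ell$. Therefore $Q$ is tame and satisfies
(\ref{good}). Also, (\ref{g4}) gives $\|Z_i\|\prec\sqrt{mn}+n$, so that
$\|Z_i\|\le K_A$.

\step{1}
Let $x\in S_\sigma$. Column $x$ of $\hat{\cal M}$, without its diagonal
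entry, is $B_x\xi_x$. Here $B_x$ has the rows
$(\delta_\sigma\delta_\tau)^{-1/2}\xi_{x'}^\T Q$ for
$x'\in S_\tau\setminus\{x\}$, and is independent of $\xi_x$. Put
\[
g_\sigma=\delta_\sigma^{-2}\sum_ys_y(E)^2\asymp
\Gamma_\sigma/\delta_\sigma,
\]
and let $I_\sigma$ be the projection onto the type-$\sigma$ coordinates.
We claim that
\begin{gather}
\|B_x\Sigma_\sigma^{1/2}\|^2+\max_y\|B_xe_y\|^2\prec g_\sigma,\label{b1}\\
\|B_x(\Cov\xi_x)B_x^\T-g_\sigma I_\sigma\|\prec\ell^{-1/2}g_\sigma .
\label{b2}
\end{gather}

By (\ref{g3}), the type-$\tau$ rows of $B_x\Sigma_\sigma^{1/2}$ have
squared norm
\[
O_\prec\left(\frac{K_{\sigma\tau}+n_\tau}{\delta_\sigma\delta_\tau}\right).
\]
This is $O_\prec(g_\sigma)$ for $\tau=\sigma$. For $\tau\ne\sigma$ it is
$O_\prec(\ell^{-50}g_\sigma)$ by (\ref{cross}). Further, (\ref{g1}) and
$n_\tau/\delta_\tau\le\Gamma_B$ give $\|B_xe_y\|^2\prec g_\sigma$. This
proves (\ref{b1}). It also proves (\ref{b2}) outside the
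$\sigma\sigma$ block.

The entries of that block are $\delta_\sigma^{-2}\xi_{x'}^\T Q'\xi_{x''}$,
where $Q'=Q(\Cov\xi_x)Q$. This matrix is tame and nonnegative, and
$\Tr\Sigma_\sigma Q'\prec K_\sigma$. Hence
$\|\Sigma_\sigma^{1/2}Q'\Sigma_\sigma^{1/2}\|_2^2\prec K_\sigma$. By
(\ref{g4}), the off-diagonal part of $(\xi_{x'}^\T Q'\xi_{x''})$ has norm
\[
O_\prec\bigl(\sqrt{n_\sigma K_\sigma}+n_\sigma\bigr)
=O_\prec(K_\sigma/\ell).
\]
By (\ref{ld2}), its diagonal entries fluctuate by
$O_\prec(K_\sigma^{1/2})$. By (\ref{good}), their means are
\[
\|(\Cov\xi_x)^{1/2}Q(\Cov\xi_{x'})^{1/2}\|_2^2
=\sum_ys_y(E)^2+O_\prec(\ell^{-1/2}K_\sigma).
\]
This proves (\ref{b2}).

\step{2}
For $|s|\le n_A/8$ and $\eta\ge\ell$, define
\[
G=(\hat{\cal M}-sI_A-\ii\eta)^{-1},\qquad
{\sf m}_\sigma=\Tr I_\sigma G,\qquad
z_\sigma=s{\bf 1}_{\sigma=A}+\ii\eta+g_\sigma{\sf m}_\sigma .
\]
Let $G^{(x)}$ be the resolvent with row and column $x$ removed. When it is
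extended by zeros, $\|G-G^{(x)}\|_1\le1/\eta$.

Apply (\ref{ld2}) to $B_x^\T G^{(x)}B_x$. By (\ref{b1}), each of its four
terms is $O_\prec(g_\sigma(\|G^{(x)}\|_1/\eta)^{1/2})$. By (\ref{b2}), the
mean of the quadratic form is
$g_\sigma\Tr I_\sigma G^{(x)}
+O_\prec(\ell^{-1/2}g_\sigma\|G^{(x)}\|_1)$. The Schur formula and Lemma
\ref{diagonal}, with $T=\tilde R-1$, now give
\begin{equation}\label{schur}
\frac1{G_{xx}}=v_x-z_\sigma+\varepsilon_x,\qquad
\varepsilon_x\prec g_\sigma^{1/2}+\ell^{-1/2}g_\sigma(1+\|G\|_1).
\end{equation}
A polynomially fine net makes this simultaneous in $s$ and
$\ell\le\eta\le N$.

By (\ref{mean}) and Chernoff's inequality, the following is overwhelmingly
probable. Each cell of the grid $\sqrt\ell\,\mathbb Z$ contains at most
$(1+o(1))\sqrt\ell$ of the points $v_x$, $x\in S_\sigma$, and each cell
inside $[-n_\sigma/4,n_\sigma/4]$ contains $(1+o(1))\sqrt\ell$ of them.
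Consequently, for $\im z\ge\ell$,
\begin{equation}\label{flat}
\sum_{x\in S_\sigma}\frac1{|v_x-z|}\lesssim\log N,\qquad
\im\sum_{x\in S_\sigma}\frac1{v_x-z}=\pi+o(1).
\end{equation}
The second relation requires in addition $|{\rm Re}\,z|\le n_\sigma/5$ and
$\im z\le2n_\sigma/\log N$.

\step{3}
We show that, for all $\eta\ge\ell$,
\begin{equation}\label{boot}
\|G\|_1\le\log^3N,\qquad\im z_\sigma\ge g_\sigma/2\quad(\sigma=A,B).
\end{equation}
This is clear for $\eta\ge N$. Suppose that it holds at some
$\eta\in[\ell,N]$ and at all larger values.

Then $\im z_\sigma\ge\max(\ell,g_\sigma/2)$, so (\ref{schur}) gives
$|\varepsilon_x|\le\ell^{-1/3}\im z_\sigma$. With (\ref{flat}) we obtain
\[
{\sf m}_\sigma=\sum_{x\in S_\sigma}\frac1{v_x-z_\sigma}+o(1),\qquad
|{\sf m}_\sigma|\lesssim\log N .
\]
Since $g_\sigma\ll n_\sigma$, the second relation in (\ref{flat}) yields
\begin{equation}\label{density}
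\im{\sf m}_\sigma=\pi+o(1)\qquad\mbox{if }\eta\le n_\sigma/\log N .
\end{equation}
Thus $\im z_\sigma\ge g_\sigma$. This follows from (\ref{density}) if
$\eta\le g_\sigma$, and is trivial otherwise. Moreover,
\begin{equation}\label{norm}
\|G(\eta)\|_1\le2\int_\eta^\infty\im\Tr G(\eta')\,
\frac{{\rm d}\eta'}{\eta'}\lesssim\log^2N .
\end{equation}

Decreasing $\eta$ by a factor of at most $2$ at most doubles $\|G\|_1$ and
at most halves $\im z_\sigma$. Hence (\ref{boot}) also holds on
$[\eta/2,\eta]$. By induction, (\ref{boot}), (\ref{density}) and
(\ref{norm}) hold down to $\eta=\ell$.

\step{4}
By (\ref{norm}), the matrix $\hat{\cal M}-sI_A$ has $O(\eta\log^2N)$
eigenvalues in $[-\eta,\eta]$ for every $\eta\ge\ell$. With
(\ref{reduce}) this proves (\ref{upper}) for $\eta\le n_A/(2\log N)$. For
larger $\eta$, (\ref{upper}) follows from (\ref{coarse}).

Finally, consider the smoothed counting function
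\[
{\cal N}(s)=\Tr\left(\frac12+\frac1\pi
\arctan\frac{\hat{\cal M}-sI_A}{\ell}\right).
\]
Taking $\eta=\ell$ in (\ref{density}) and (\ref{norm}), we find
\[
{\cal N}'(s)=-\frac1\pi\im{\sf m}_A=-1+o(1),\qquad
|{\cal N}(s)-n_+(\hat{\cal M}-sI_A)|\le\ell\|G\|_1\lesssim\ell\log^2N .
\]
Integrate the first relation, and apply (\ref{reduce}) at the energy $E$
with $Z=Z_i-s\delta_AI_{S_A}$. This gives (\ref{flow}) and completes the
proof of Proposition \ref{counts}.

\end{document}
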